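\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\numberwithin{equation}{section}

\begin{document}
\title{Signal recovery from a few \emph{unknown} linear measurements of high-order spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic signal in $\C^N$ is determined, up to symmetries, by $N+1$ known linear measurements of its bispectrum or trispectrum. We ask whether the measurements have to be known. We study the model of pulse characterization through a multi-mode fiber, in which each of $K$ detectors pairs the spectrum of the signal with the spectrum of a filter. The filters are unknown, and the device is applied to $n$ unknown signals. For every order $q\geq3$ and all large $N$, we prove that generic data determine the filters and the signals, up to a common filter and finitely many possibilities, if and only if $(K-N)(n-N)\geq N(N-1)$. This is exactly the parameter count. One more signal gives uniqueness up to the unavoidable ambiguities. In particular, $N+1$ measurements per signal still suffice when none of them is known. The proof degenerates the signals to greedy bases of the set of spectrum entries.
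\end{abstract}

\section{Introduction}
For $q\geq3$, the $q$-th order spectrum of a signal $x\in\C^N$ with discrete Fourier transform $\hat x$ is
\[
M_q(x)[k_1,\ldots,k_{q-1}]=\hat x[k_1]\cdots\hat x[k_{q-1}]\,\hat x[-k_1-\cdots-k_{q-1}],\qquad k_i\in\Z_N .
\]
The cases $q=3,4$ are the bispectrum and the trispectrum. The spectrum is unchanged by circular shifts and by multiplication by $q$-th roots of unity, which we call the \emph{symmetries} of a signal. If $\hat x$ has no zeros, then $M_q(x)$ determines $x$ up to symmetries.

Bendory, Edidin and Kreymer~\cite{BEK} showed that a generic signal is already determined by $y=AM_q(x)$, where $A$ is a generic matrix with $N+1$ rows. In the optical application behind their work, each row of $A$ is itself the spectrum of a filter $h_i\in\C^N$. They treated that case numerically, and it is now covered by a theorem of Gesmundo, Grosdos and Uschmajew~\cite{GGU}. These results, like the general theory in~\cite{BGMV}, assume that $A$ is known.

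\emph{Is it necessary to know $A$?} Suppose that one device, with unknown filters $h_1,\ldots,h_K$, is applied to unknown signals $x_1,\ldots,x_n$. The data form the $K\times n$ matrix
\begin{equation}\label{eq:model}
Y[i,j]=M_q(h_i)^{T}M_q(x_j)=N^{q-1}\sum_{\ell\in\Z_N}\big((h_i*x_j)[\ell]\big)^q ,
\end{equation}
where $*$ is circular convolution. Besides the symmetries of the individual vectors, $Y$ is preserved by
\begin{equation}\label{eq:amb}
\hat x_j[k]\mapsto g[k]\,\hat x_j[\pi(k)],\qquad \hat h_i[k]\mapsto g[k]^{-1}\,\hat h_i[\pi(k)]\qquad\text{for all }i,j.
\end{equation}
Here $g\in(\C^*)^N$ is a \emph{common filter}, and $\pi(k)=ak+b$ is a \emph{relabeling} of the frequencies, with $a$ invertible and $qb=0$ in $\Z_N$.

Thus there are $N(K+n-1)$ unknowns and $Kn$ equations. The equations are at least as many as the unknowns exactly when
\begin{equation}\label{eq:count}
(K-N)(n-N)\geq N(N-1).
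\end{equation}
Our main result is that this count is the only obstruction.

\begin{thm}\label{thm:main}
For every $q\geq3$ there is $N_0(q)$ such that the following holds for $N\geq N_0(q)$, for all $K,n\geq1$, and for generic filters and signals.
\begin{enumerate}[label=(\alph*)]
\item The matrix $Y$ determines the filters and the signals, up to a common filter and finitely many possibilities, if and only if~\eqref{eq:count} holds.
\item If~\eqref{eq:count} holds, then the data of $n+1$ signals determine all filters and signals uniquely, up to~\eqref{eq:amb} and the symmetries of the individual vectors.
\end{enumerate}
\end{thm}

Generic means outside a proper algebraic subset, so the theorem also covers almost all real filters and signals. Below, ``suffice'' refers to uniqueness as in part~(b).

\begin{cor}\label{cor:main}
Let $q\geq 3$ and $N\geq N_0(q)$.
\begin{enumerate}[label=(\roman*)]
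\item $N+1$ unknown filters and $N^2+1$ unknown signals suffice. With $N$ filters no number of signals suffices, and with $N+1$ filters at least $N^2$ signals are needed.
\item $2N$ filters and $2N$ signals suffice, whereas $2N-1$ of each do not.
\item If two of the signals in Theorem~\ref{thm:main}(b) are known, then the ambiguity~\eqref{eq:amb} disappears.
\end{enumerate}
\end{cor}

To our knowledge, no identifiability result was available for~\eqref{eq:model} with unknown filters, for any $K$ and $n$. Section~\ref{sec:motivation} describes the application and related work. Section~\ref{sec:theory} derives Theorem~\ref{thm:main} from a dimension formula, Theorem~\ref{thm:dim}. Section~\ref{sec:future} lists what remains open.

\section{Motivation}\label{sec:motivation}

\subsection{Pulse characterization with an uncalibrated fiber}
In the experiment of~\cite{Xiong}, an ultra-short pulse passes through a multi-mode fiber, and a camera records two-photon absorption. Each pixel sees the pulse through its own filter. The algebraic model proposed in~\cite{BEK} is~\eqref{eq:model} with $q=4$. The filters make up the transmission matrix of the fiber, which is measured beforehand and changes when the fiber is disturbed.

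Within this model, Theorem~\ref{thm:main} says that the pulses to be measured can themselves calibrate the fiber, with no additional pixels. The common filter is a physical ambiguity: a filter placed at the entrance of the fiber can be attributed either to the source or to the device.

\subsection{Self-calibration and rigidity}
Work on blind calibration often treats unknown gains multiplying an otherwise known matrix~\cite{GCD,LLB}. Here every row of the matrix is unknown. The problem is therefore closer to rigidity theory, in the algebraic framework of Cruickshank, Mohammadi, Nixon and Tanigawa~\cite{CMNT}. In that language, Theorem~\ref{thm:main}(a) decides which complete bipartite graphs are locally rigid for the kernel~\eqref{eq:model}.

Parameter counts can be far from the truth in such problems. For Euclidean distances in $\R^N$, a complete bipartite graph with both parts larger than $N$ needs $\binom{N+2}{2}$ vertices to be generically rigid~\cite{BR}. For high-order spectra, $4N-1$ vertices are enough.

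Several ideas in our proof have precedents. Bounding a Jacobian rank by a monomial degeneration is the tropical method of Draisma~\cite{Draisma}. Carrying leftover conditions from one step to the next is in the spirit of the Horace method~\cite{AH}. Obtaining uniqueness from one extra signal parallels Tanigawa's theorem on vertex-redundant rigidity~\cite{Tanigawa}. Graded automorphisms of polytopal algebras were described in general by Bruns and Gubeladze~\cite{BG}; we give a direct argument for the case we need. The main new ingredient is Proposition~\ref{prop:chain}, which provides a degeneration that wastes no measurement.

\section{Theory}\label{sec:theory}

We work in the Fourier domain and omit hats. Products of vectors are entrywise. Throughout, $N$ is large, and implied constants depend only on $q$. Appendix~\ref{app} states a result that we quote and proves two auxiliary lemmas.

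\subsection{Main theoretical result}
Let $\A$ be the set of monomials $z_{k_1}\cdots z_{k_q}$ with $k_1+\cdots+k_q=0$. We call $k_1,\ldots,k_q$, with multiplicity, the \emph{factors} of the monomial, and we identify $z^\beta$ with its exponent $\beta\in\R^N$. The model~\eqref{eq:model} is the polynomial map
\[
\Phi\colon(\C^N)^K\times(\C^N)^n\to\C^{K\times n},\qquad \Phi(h,x)[i,j]=P(h_ix_j),\qquad P(z)=\sum_{\beta\in\A}\binom q\beta z^\beta .
\]

\begin{thm}\label{thm:dim}
For $q\geq3$, $N\geq N_0(q)$ and all $K,n\geq1$, the image of $\Phi$ has dimension
\[
\min\{Kn,\;N(K+n-1)\}.
\]
\end{thm}

In particular, when~\eqref{eq:count} fails, almost every complex $K\times n$ matrix is the data of some device.

The proof uses the following notions. A \emph{cost vector} $c\in\R^N$ gives $\beta\in\A$ the cost $c(\beta)=\langle c,\beta\rangle$. We say that $\beta$ is \emph{in} if it is outside the linear span of the other elements of $\A$ of cost at most $c(\beta)$. It is \emph{out} if it lies in the span of the strictly cheaper elements. Both properties persist under small perturbations of $c$.

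Suppose that every element is in or out, as happens when all costs are distinct. Since $\A$ spans $\R^N$ (see Section~\ref{sec:chain}), the elements that are in form a basis $B$ of $\R^N$, the \emph{greedy basis}. Every other element is a combination of strictly cheaper elements of $B$. If $T\subseteq B$ is the set of cheapest elements of $\A$, we call the pair $(T,B)$ \emph{attainable}.

\begin{prop}\label{prop:chain}
There are $\alpha_0,\ldots,\alpha_N\in\A$, with $\alpha_1,\ldots,\alpha_N$ a basis of $\R^N$, and for each $k=1,\ldots,N$ a finite sequence of bases $B_k=L_k^0,L_k^1,L_k^2,\ldots$, such that:
\begin{enumerate}[label=(\roman*)]
\item $(\{\alpha_{k-1},\alpha_k\},B_k)$ and all the pairs $(\{\alpha_k\},L_k^i)$ are attainable;
\item $L_k^i\setminus L_k^{i+1}$ contains at most one element of $B_k$, and the last basis of the sequence meets $B_k$ only in $\alpha_k$;
\item for $k\geq2$, we have $L_k^i\cap B_{k-1}\subseteq\{\alpha_{k-1}\}$ for all $i$.
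\end{enumerate}
\end{prop}

\subsection{Proof of Theorem~\ref{thm:dim}}
The upper bound follows from the invariance under common filters. For the lower bound we estimate the rank of the Jacobian of $\Phi$, assuming Proposition~\ref{prop:chain}.

\paragraph{The limit system.}
Fix generic filters. Write $h^\beta=(h_i^\beta)_{i\leq K}\in\C^K$, and let $E(\Gamma)$ be the span of the $h^\beta$ with $\beta\in\Gamma$. Distinct monomials are linearly independent functions, so any $K$ or fewer of the vectors $h^\beta$ are independent. Hence
\begin{equation}\label{eq:cap}
E(\Gamma)\cap E(\Gamma')=E(\Gamma\cap\Gamma')\qquad\text{whenever }|\Gamma\cup\Gamma'|\leq K .
\end{equation}
Write tangent vectors as $(h_iu_i,x_jv_j)$. The kernel of the Jacobian is given by
\[
\sum_{\beta\in\A}\binom q\beta h_i^\beta x_j^\beta\,\langle\beta,u_i+v_j\rangle=0\qquad\text{for all }i,j .
\]
Assign to signal $j$ an attainable pair $(T,B)$, with cost vector $c$ and minimal cost $c_*$, and put $x_j[k]=\tau^{c[k]}$. Divide the equations of this signal by $\tau^{c_*}$, and replace $v_j$ by the coordinates
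\[
w_{j,\gamma}=\tbinom q\gamma\tau^{c(\gamma)-c_*}\langle\gamma,v_j\rangle,\qquad\gamma\in B.
\]
Each $\beta\notin B$ is a combination of strictly cheaper elements of $B$. So, as $\tau\to0^+$, the equations converge to
\begin{equation}\label{eq:limit}
\sum_{\alpha\in T}\binom q\alpha h_i^\alpha\langle\alpha,u_i\rangle+\sum_{\gamma\in B}w_{j,\gamma}h_i^\gamma=0,\qquad i=1,\ldots,K.
\end{equation}
For any assignment of pairs, the rank of this limit system is at most the generic rank of the Jacobian. If $K\leq N$, the unknowns $w$ alone give rank $Kn$, as required.

Now let $K=N+\Delta$ with $1\leq\Delta\leq N-1$. Then $u$ determines $w$ in~\eqref{eq:limit}. The vectors
\[
\phi_k=\Big(\tbinom q{\alpha_k}h_i^{\alpha_k}\langle\alpha_k,u_i\rangle\Big)_{i\leq K}\in\C^K,\qquad k=1,\ldots,N,
\]
are linear coordinates for $u$. A signal with pair $(\{\alpha_k\},L)$ imposes $\phi_k\in E(L)$. A signal with pair $(\{\alpha_{k-1},\alpha_k\},B_k)$ imposes $\phi_{k-1}+\phi_k\in E(B_k)$.

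\paragraph{Choosing the signals.}
We use $N$ \emph{linking} signals, with pairs $(\{\alpha_1\},B_1)$ and $(\{\alpha_{k-1},\alpha_k\},B_k)$ for $k=2,\ldots,N$. For $k=1,\ldots,N$ in turn, we add further signals so that every solution satisfies
\[
\phi_k\in E(R_k\cup\{\alpha_k\})\qquad\text{for a set }R_k\subseteq B_k\setminus\{\alpha_k\}\text{ with }|R_k|<\Delta .
\]
Put $R_0=\emptyset$. The $k$-th linking signal gives $\phi_k\in E(F\cup\{\alpha_k\})$, where $F=R_{k-1}\cup(B_k\setminus\{\alpha_k\})$. By~(iii), $R_{k-1}$ misses every $L_k^i$. In particular, $|F|=|R_{k-1}|+N-1\geq\Delta$.

As long as $|F|\geq\Delta$, repeat the following step. The number $|F\setminus L_k^i|$ is less than $\Delta$ for $i=0$. By~(ii), it increases by at most one with $i$ and ends at $|F|$. Hence some $L=L_k^i$ has $|F\setminus L|=\Delta$, that is, $|F\cup L|=K$. Add a signal with pair $(\{\alpha_k\},L)$. By~\eqref{eq:cap} we may replace $F$ by $F\cap L$, which has exactly $\Delta$ fewer elements. The first step removes all of $R_{k-1}$, so the final $F$ can serve as $R_k$.

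In total, $N(N-1)$ elements are introduced, and each added signal removes $\Delta$ of them. We have therefore used $n_1=N+\lfloor N(N-1)/\Delta\rfloor$ signals, and $\rho=|R_N|$ is the remainder of $N(N-1)$ modulo $\Delta$.

\paragraph{The rank.}
Suppose that a solution has $\phi_k\in\C h^{\alpha_k}$, where $k\geq2$. Then $\phi_{k-1}$ lies in both $E(B_k)$ and $E(R_{k-1}\cup\{\alpha_{k-1}\})$, so $\phi_{k-1}\in\C h^{\alpha_{k-1}}$ by~\eqref{eq:cap}. Thus the solutions with $\phi_N\in\C h^{\alpha_N}$ form a space of dimension at most $N$, and the whole kernel has dimension at most $N+\rho$. The rank is at least
\[
N(K+n_1-1)-\rho=Kn_1 .
\]
So all rows are independent, which proves the theorem for $n\leq n_1$.

One more signal, with $T=\{\alpha_N\}$ and the last basis of the $N$-th sequence, removes $R_N$. The kernel then has dimension at most $N$, and further signals cannot enlarge it. This proves the theorem for $n>n_1$.

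We have covered $K<2N$, and by the symmetry between filters and signals also $n<2N$. If $K,n\geq2N$, take the system just built for the first $2N-1$ filters. There $n_1=2N$ and $\rho=0$, so its kernel has dimension at most $N$. For each additional filter, the equations~\eqref{eq:limit} of the linking signals determine $u_i$ from $w$, so the kernel does not grow. \qed

\subsection{Proof of Proposition~\ref{prop:chain}}\label{sec:chain}
Call a tuple of frequencies \emph{independent} if it satisfies no integer relation whose coefficients are at most $10q$ in absolute value, with at least two of them nonzero.

\begin{lem}\label{lem:order}
There are an ordering $t_1,\ldots,t_N$ of $\Z_N$ and a frequency $t_0$ such that any three consecutive terms of $t_0,\ldots,t_N$ are independent.
\end{lem}

Put $t^*=-(q-1)t$ and $\alpha_k=z_{t_k}^{q-1}z_{t_k^*}$. If $(q-1)f[t]+f[t^*]=0$ for all $t$, then considering a maximizer of $|f|$ shows that $f=0$. So $\alpha_1,\ldots,\alpha_N$ is a basis of $\R^N$.

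Fix $k$. Call $s=t_{k-1}$ and $t=t_k$ the \emph{hubs}, and call all other frequencies \emph{ordinary}. The \emph{hub cost} of a monomial is the total cost of its hub factors. The monomials with at most one ordinary factor are
\[
\beta_j=z_s^jz_t^{q-1-j}z_{o_j},\qquad o_j=-js-(q-1-j)t,\qquad 0\leq j\leq q-1 .
\]
Note that $\beta_0=\alpha_k$ and $\beta_{q-1}=\alpha_{k-1}$. By independence, the $o_j$ are distinct. They are ordinary, except that $o_0=t$ if $qt=0$, and $o_{q-1}=s$ if $qs=0$. At most one of these exceptions occurs.

Call $a,b\in\Z_N$ \emph{adjacent} if $z_s^jz_t^{q-2-j}z_az_b\in\A$ for some $0\leq j\leq q-2$. This $j$ is unique. If $a$ and $b$ are ordinary, we call the monomial an \emph{edge} with \emph{ends} $a,b$. Let $\Lambda_k$ be the set of integer combinations, with coefficients at most $10q$ in absolute value, of those of $t_{k-2},\ldots,t_{k+1}$ that are defined.

\begin{lem}\label{lem:sets}
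There are $\delta=\delta(q)>0$ and, for each $k$, disjoint sets $U_1,U_2,U_3\subseteq\Z_N$ with union $U$, such that:
\begin{enumerate}[label=(U\arabic*)]
\item $U$ misses $\Lambda_k$. No element of $U$ is adjacent to itself, and no two have a common neighbor. Elements of different $U_i$ are not adjacent.
\item If $k\geq2$, then $U$ misses the union $U'$ chosen at step $k-1$, and the neighbors of $U'$ at that step.
\item Let $W$ be one of the $U_i$ and let $\sigma\in\Z_N$. There are at least $\delta N$ pairs in $W^2$ with sum $\sigma$. The vectors $e_w+e_{w'}+e_{w''}$, with $w,w',w''\in W$ of sum $\sigma$, span $\R^W$.
\end{enumerate}
\end{lem}

Let $D$ consist of $U$ and the ordinary members of $\{s^*,t^*\}$. We record the following property.
\begin{quote}
(P) No element of $D$ is adjacent to itself or to an ordinary $o_j$. No frequency is adjacent to two elements of $D$.
\end{quote}
Whenever an element of $U$ is involved, this follows from (U1). If $t^*$ or $s^*$ is adjacent to $o_j$, then $\nu s+(q-\nu)t=0$ for an integer $\nu$ with $|\nu|<2q$, where $\nu<q$ for $t^*$ and $\nu>0$ for $s^*$. Independence then forces $qt=0$ or $qs=0$, respectively, so that this frequency is not in $D$. A common neighbor of $s^*$ and $t^*$ would give $\nu(s-t)=0$ with $0<\nu<2q$, which is also excluded.

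\paragraph{Three rules.}
Up to small perturbations, all our cost vectors have the following form. One hub $m$ has cost $0$, and the other has cost in $(0,3]$. The elements of $D$ have costs in $[1,10]$, and $c=1$ on one of the sets $W=U_i$. All remaining frequencies have cost $10$.

\begin{description}
\item[Rule 0.] A monomial is out if its cost exceeds $2+\max\{1,c[l]\}$, where $l$ is its most expensive factor.
\item[Rule 1.] Let $o_j$ be ordinary. Then $\beta_j$ is in if its hub cost is less than $2$. It is out if its hub cost exceeds $2$ and $c[o_j]=10$.
\item[Rule 2.] Let an edge have ends $a,b$, where $b$ is a most expensive factor. The edge is in if its hub cost plus $c[a]$ is less than $2$, and out if this sum exceeds $2$.
\end{description}

To prove Rule~0, let $f\in\R^N$ be orthogonal to all monomials $z_m^{q-3}z_wz_{w'}z_{w''}$ and $z_m^{q-2}z_wz_{w'}$ in $\A$ with $w,w',w''\in W$. By (U3), the first kind forces $f=-(q-3)f[m]/3$ on $W$. The second kind then forces $qf[m]/3=0$. Thus $e_m$ and all $e_w$ are spanned by monomials of cost at most $3$. For any frequency $l$, (U3) also supplies a monomial $z_m^{q-3}z_wz_{w'}z_l$, of cost $2+c[l]$. So $e_l$ is spanned by monomials of cost at most $2+\max\{1,c[l]\}$, and Rule~0 follows.

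The ``out'' parts of Rules~1 and~2 are special cases of Rule~0. For the ``in'' parts, we check that the monomial is the unique cheapest one with the factor $o_j$, respectively $b$. In Rule~2 the hypothesis implies $a\in D$, so $b$ is not an $o_j$. In both rules, (P) shows that a competing monomial has either a further ordinary factor of cost $10$, or at least two further ordinary factors. Either way it is more expensive.

\paragraph{The basis $B_k$.}
Let $\kappa=1+1/q$. Define $c^0$ to be $1$ on $U_1\cup U_2$, to be $10$ on $U_3$, and as follows on $s,t,s^*,t^*$:
\[
\begin{array}{l|cccc}
 & c^0[t]&c^0[t^*]&c^0[s]&c^0[s^*]\\\hline
qs\neq0,\ qt\neq0&0&\kappa&1/q^2&1+1/q^2\\
qs=0&0&\kappa&\kappa/q&\kappa/q\\
qt=0&\kappa/q&\kappa/q&0&\kappa
\end{array}
\]
Both $\alpha_{k-1}$ and $\alpha_k$ cost $\kappa$, and every other monomial costs at least $2$. The cost $\varepsilon$ of the more expensive hub satisfies $(q-1)\varepsilon<1$ and $(q-2)\varepsilon+\kappa<2$.

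Let $\mathcal E$ consist of all $\beta_j$ and all edges with an end in $D\setminus U_3$. By the preceding remarks and Rules~1 and~2, all of $\mathcal E$ is in. By Rule~0, every other monomial is out, except possibly the \emph{triples} $z_m^{q-3}z_az_bz_l$ with $a,b,l$ ordinary. Hence, near $c^0$, every greedy basis is obtained by completing $\mathcal E$ greedily with triples.

For small $\eta>0$, put $c^1=c^0+\eta\mathbf 1_{U_2}$ and $c^2=c^0+\eta\mathbf 1_{U_1}$. By Rule~0, each triple of a greedy basis near $c^i$ has at least two factors in $U_i$.

Let $B_k$ be the greedy basis of a generic small perturbation of $c^1$ within the hyperplane $c(\alpha_{k-1})=c(\alpha_k)$. There are no other ties, because $\alpha_{k-1}-\alpha_k$ is a primitive vector whose positive part has degree $q$. Lowering $c[t^*]$ slightly preserves $B_k$ and makes $\alpha_k$ the sole cheapest element. So both pairs in~(i) that involve $B_k$ are attainable.

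From now on, $c[t^*]$ is kept slightly below its value in the table, unless stated otherwise. We move $c$ in three stages, and $\alpha_k$ remains the sole cheapest element throughout. The $L_k^i$ are the greedy bases of generic small perturbations of $c$, recorded between the critical moments described below.

\paragraph{Stage 1: the triples.}
Move along a generic segment to a point near $c^2$. Two distinct triples share at most one ordinary factor. Their difference therefore has a positive part of degree $2$ or $3$, and it determines the pair. Two proportional differences that are not equal up to sign would be, up to sign, $2(e_a-e_b)$ and $3(e_a-e_b)$. This gives $2a=2b$ and $3a=3b$, so $a=b$, which is impossible.

Hence distinct pairs of triples tie on distinct hyperplanes, and the order of the triples changes by one adjacent transposition at a time. Such a transposition changes at most one element of a greedy basis.

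At the end of the segment, all triples of $B_k$ are out. By Rule~0 they stay out, since $c>1$ on $U_1$ from here on.

\paragraph{Stage 2: the edges away from $t^*$.}
Set $c=1$ on $U_3$ and $c=1+\eta$ on $U_1\cup U_2$. All of $\mathcal E$ is still in. Now raise the costs of the elements of $U_1\cup U_2$, and of $s^*$ if it is ordinary, to $10$, one frequency at a time.

The $\beta_j$ stay in, by Rule~1 or, for a pure power $z_s^q$ or $z_t^q$, because it is one of the two cheapest monomials. By Rule~2, raising $c[a]$ affects only the edges at $a$. Such an edge can leave only when $c[a]$ passes $2$ minus its hub cost. The edges at $a$ have distinct hub costs, so they leave one at a time.

By (U1) and (P), every edge of $\mathcal E$ not at $t^*$ now has both ends of cost $10$, and is out.

\paragraph{Stage 3: the remaining monomials.}
If $qt=0$, first reset $c[t]=0$ and $c[s]=\varepsilon$. In that case only the $\beta_j$ remain from $B_k$, and they stay in. In all cases we now have $c[t]=0$. If $t^*$ is ordinary, take $c[t^*]$ irrational.

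Raise $\lambda=c[s]$ from $\varepsilon$ to $3$. The remaining elements of $B_k\setminus\{\alpha_k\}$ leave as follows.
\begin{itemize}
\item If $j\geq1$ and $o_j$ is ordinary, then $\beta_j$ leaves at $\lambda=2/j$, by Rule~1.
\item An edge at $t^*$ has hub part $z_s^jz_t^{q-2-j}$ with $j\geq1$, since $j=0$ gives $\alpha_k$. It leaves at $\lambda=(2-c[t^*])/j$, by Rule~2.
\item If $qs=0$, then $\alpha_{k-1}=z_s^q$ leaves at $\lambda=3/q$. Above this value it is out by Rule~0. Below it, the monomials of cost less than $3$ are $\alpha_k$, $\alpha_{k-1}$, and some edges with both ends in $U_3$. These edges have disjoint ends by (P), so all these monomials are linearly independent, and $\alpha_{k-1}$ is in.
\end{itemize}

These moments are distinct, unless $qs=0$ and $3/q=2/j$ for some $j\leq q-2$. In that case we insert one more basis. By (U3), we can choose distinct $w,w'\in U_3$ such that $z_t^{q-3}z_wz_{w'}z_{o_j}\in\A$, but no $z_t^{q-3}z_w^iz_{w'}^{3-i}$ lies in $\A$. Indeed, the last condition excludes only $O(1)$ pairs. Lower $c[w]$ and $c[w']$ by a small $\xi>0$, and take $q\lambda=3-\frac52\xi$.

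Then $j\lambda>2-2\xi$, so $z_t^{q-3}z_wz_{w'}z_{o_j}$ is cheaper than $\beta_j$, and $\beta_j$ is out as in the proof of Rule~0. Every monomial with three or more ordinary factors costs at least $3-2\xi$, so $\alpha_{k-1}$ is still in. The other elements of $B_k$ are unaffected. This proves (i) and~(ii).

\paragraph{Proof of (iii).}
Frequencies outside $H=U\cup\{s,s^*,t,t^*\}$ have cost $10$ throughout. By Rule~0, it suffices to find two factors outside $H$ in each element of $B_{k-1}\setminus\{\alpha_{k-1}\}$. Let $r=t_{k-2}$, and let primes refer to step $k-1$, whose hubs are $r$ and $s$.

A triple, or an edge with an end in $U'$, has two factors in $U'$ or adjacent to it. These miss $U$ by (U2). They miss $s,s^*,t,t^*$ because $U'$ misses $\Lambda_{k-1}$.

For the other elements, take the factors $r,o_1'$ of $\beta_1'$ and the factors $r,r$ of $\beta_j'$ with $j\geq2$. For an edge at $s^*$ or at $r^*$ with other end $b$, take $r,b$ or $r^*,b$, respectively. Here $b=s+i(r-s)$ with $0<|i|<q$.

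Each of $r,r^*,o_1',b$ is a combination of $r$ and $s$, with coefficients at most $q$ in absolute value, in which the coefficient of $r$ is nonzero. So it is not in $U$ by (U1), and it differs from $t,t^*$ by independence. It also differs from $s,s^*$. For $r,r^*$ this is independence. The frequencies $o_1'$ and $b$ are ordinary at step $k-1$, and they differ from $o_0'=s^*$ by the distinctness of the $o_j'$ and by (P). \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
If~\eqref{eq:count} fails, every nonempty fiber of $\Phi$ has dimension at least $N(K+n)-Kn>N$. It is then not a finite union of orbits of the group $(\C^*)^N$ of common filters.

Suppose that~\eqref{eq:count} holds. Then $K,n>N$, and the image of $\Phi$ has dimension $N(K+n-1)$ by Theorem~\ref{thm:dim}. We claim that
\begin{quote}
($*$) a generic fiber misses any given proper closed subset $Z$ that is invariant under common filters.
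\end{quote}
An orbit has dimension $N$ unless some frequency vanishes in all $K+n$ vectors, and this happens in codimension $K+n>N$. Hence $\dim\Phi(Z)<N(K+n-1)$, which gives~($*$). A generic fiber thus has dimension $N$ and consists of $N$-dimensional orbits. So there are finitely many of them.

\paragraph{Part (b).}
Let $X$ be the closure of $M_q(\C^N)$. It is an irreducible cone of dimension $N$, whose coordinate ring $\C[\A]$ is generated by the monomials in $\A$. Let $S$ be the normalization of $\C[\A]$. It is a graded subring of $\C[z]$ consisting of shift-invariant polynomials, so its part of degree $q$ is the span of $\A$.

\begin{lem}\label{lem:aut}
Every graded $\C$-algebra automorphism $\theta$ of $S$ is induced by a substitution $z_k\mapsto g[k]z_{\pi(k)}$, where $g\in(\C^*)^N$ and $\pi$ is a relabeling.
\end{lem}

\begin{proof}
Let $p\in\C[z]$ be irreducible. Since $\theta$ preserves multiplicative relations, there is $f_p\in\Q^N$ with
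\[
\operatorname{ord}_p\theta(z^\beta)=\langle f_p,\beta\rangle\in\{0,\ldots,q\}\qquad\text{for all }\beta\in\A .
\]
We first show that $f_p$ has nonnegative integer entries. The forms $\theta(z^\beta)$ divisible by $p$ are linearly independent. The leading monomials of all their nonzero combinations lie in $\A$ and contain one fixed variable. So there are at most $N^{q-2}$ such forms. Any two entries of a uniformly random zero-sum $q$-tuple are independent and uniform, and hence
\[
\frac qN\|f_p\|_2^2\leq\mathbb E\big(f_p[k_1]+\cdots+f_p[k_q]\big)^2\leq q^2\,\frac{q!\,N^{q-2}}{N^{q-1}} .
\]
Thus $|f_p|<1/q^2$ outside a set of $O(1)$ frequencies. Every $k$ can be completed to a zero-sum tuple by $q-1$ frequencies outside this set. So $f_p[k]$ is at distance less than $1/q$ from a nonnegative integer $\bar f[k]$. The integers $\langle f_p-\bar f,\beta\rangle$ have absolute value less than $1$, and therefore $f_p=\bar f$.

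Put $\psi_k=\prod_pp^{f_p[k]}$. Then $\theta(z^\beta)=\chi(\beta)\psi^\beta$ for a character $\chi$ of the lattice generated by $\A$. Extending $\chi$ to $\Z^N$ and rescaling the $\psi_k$, we may assume $\chi=1$. Comparing degrees shows that the $\psi_k$ are linear forms. They are linearly independent, because $\theta$ preserves transcendence degree.

The shift $z_k\mapsto\zeta^kz_k$, with $\zeta$ a primitive $N$-th root of unity, fixes each $\psi^\beta$. So it permutes the linear factors of $\psi^\beta$ up to scalars. Apply this to two monomials whose only common frequency is $k$. It follows that $\psi_k$ is an eigenvector of the shift, so $\psi_k=g[k]z_{\pi(k)}$, where the permutation $\pi$ preserves zero-sum tuples.

The tuples $(a,b,-a-b,0,\ldots,0)$ and $(a+b,0,-a-b,0,\ldots,0)$ give $\pi(a)+\pi(b)=\pi(a+b)+\pi(0)$. The zero tuple gives $q\pi(0)=0$. Hence $\pi$ is a relabeling.
\end{proof}

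Filters $h$ define a linear map $\ell_h\colon X\to\C^K$. Call $h$ \emph{good} if $\ell_h$ is finite and birational onto its image $X_h$. Since $K>N$, Theorem~\ref{thm:GGU} shows that a generic $h$ is good. Indeed, at the point $0$ it gives $\ell_h^{-1}(0)=\{0\}$, which for a cone implies finiteness. At a generic point it gives generic injectivity, hence birationality. Neither goodness nor $X_h$ changes under common filters.

Consider all $h'$ that can explain the first $n$ columns of the data. By~($*$) they are good, and by part~(a) they yield finitely many varieties $X_{h'}$. These are irreducible of dimension $N$. The last column is a generic point of $X_h$, so it lies on none of them except $X_h$. Therefore every solution $(h',x')$ of the full system has $X_{h'}=X_h$.

It follows that $P(h_i'z)\mapsto P(h_iz)$ defines a graded isomorphism between the algebras generated by these two families of forms. By goodness, both algebras have normalization $S$. The isomorphism thus extends to a graded automorphism of $S$, and Lemma~\ref{lem:aut} applies. After a transformation~\eqref{eq:amb} of $(h',x')$, we may assume that $P(h_i'z)=P(h_iz)$, that is, $M_q(h_i')=M_q(h_i)$ for all $i$.

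Generic injectivity of $\ell_h$ now gives $M_q(x_j')=M_q(x_j)$ for all $j$. So the two solutions agree up to symmetries. \qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Parts (i) and (ii) follow by substituting in~\eqref{eq:count}. For (iii), suppose that~\eqref{eq:amb} preserves $M_q(x_1)$ and $M_q(x_2)$. Then $g^\beta x_j^{\pi(\beta)}=x_j^\beta$ for $j=1,2$ and all $\beta\in\A$. Since $x_2/x_1$ is generic, this forces $\pi(\beta)=\beta$, and then $g^\beta=1$. So the transformation preserves every spectrum.
\end{proof}

\subsection{Example}
Self-calibration depends on the redundancy of high-order spectra. Suppose that the detectors responded to only $N$ algebraically independent entries of the spectrum. These entries still determine a generic signal up to finitely many possibilities. However, $Y$ would be the product of a generic $K\times N$ matrix and a generic $N\times n$ matrix. The ambiguity would then be all of $GL_N$, for any amount of data.

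This also explains the form of~\eqref{eq:count}. Its left side is the codimension of the matrices of rank $N$. Its right side is the number of directions in $GL_N$ that are not common filters, and which the other entries of the spectrum must rule out.

\section{Future studies}\label{sec:future}
For each $K>N$, Theorem~\ref{thm:main} gives the exact number of signals needed for finite recovery. It gives the number needed for unique recovery to within one. We expect that a single surplus equation is enough.

\begin{conj}
For large $N$, generic filters and signals are determined uniquely, up to~\eqref{eq:amb} and symmetries, whenever $(K-N)(n-N)>N(N-1)$.
\end{conj}

Our proof yields a large value of $N_0(q)$, which we have not tried to optimize, and it says nothing about short signals. It also gives no efficient algorithm and no bound on the sensitivity to noise. Finally, for complex optical fields the physical measurement is $\sum_\ell|(h*x)[\ell]|^4$. Up to a constant, this agrees with~\eqref{eq:model} for real filters and signals. The complex version has a continuous phase symmetry and needs a separate analysis.

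\begin{thebibliography}{99}\small
\bibitem{AH} J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. \emph{J. Algebraic Geom.} 4 (1995), 201--222.
\bibitem{BEK} T. Bendory, D. Edidin and S. Kreymer. Signal recovery from a few linear measurements of its high-order spectra. arXiv:2103.01551.
\bibitem{BR} E. D. Bolker and B. Roth. When is a bipartite graph a rigid framework? \emph{Pacific J. Math.} 90 (1980), 27--44.
\bibitem{BGMV} P. Breiding, F. Gesmundo, M. Micha{\l}ek and N. Vannieuwenhoven. Algebraic compressed sensing. \emph{Appl. Comput. Harmon. Anal.} 65 (2023), 374--406.
\bibitem{BG} W. Bruns and J. Gubeladze. Polytopal linear groups. \emph{J. Algebra} 218 (1999), 715--737.
\bibitem{CMNT} J. Cruickshank, F. Mohammadi, A. Nixon and S. Tanigawa. Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990.
\bibitem{Draisma} J. Draisma. A tropical approach to secant dimensions. \emph{J. Pure Appl. Algebra} 212 (2008), 349--363.
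\bibitem{GGU} F. Gesmundo, A. Grosdos and A. Uschmajew. Identifiability through special linear measurements. arXiv:2505.24328.
\bibitem{GCD} R. Gribonval, G. Chardon and L. Daudet. Blind calibration for compressed sensing by convex optimization. arXiv:1111.7248.
\bibitem{LLB} Y. Li, K. Lee and Y. Bresler. A unified framework for identifiability analysis in bilinear inverse problems with applications to subspace and sparsity models. arXiv:1501.06120.
\bibitem{Tanigawa} S. Tanigawa. Sufficient conditions for the global rigidity of graphs. \emph{J. Combin. Theory Ser. B} 113 (2015), 123--140.
\bibitem{Xiong} W. Xiong et al. Deep learning of ultrafast pulses with a multimode fiber. arXiv:1911.00649.
\end{thebibliography}

\appendix
\section{Required results and auxiliary lemmas}\label{app}

\begin{thm}[{\cite[Theorem 1.1]{GGU}}]\label{thm:GGU}
Let $X$ be an algebraic variety in a finite-dimensional vector space $V$, and let $p\in X$. Let $\mathcal L\subseteq V^*$ be an irreducible variety contained in no hyperplane. Then $\dim X+1$ generic elements of $\mathcal L$ distinguish $p$ from all other points of $X$.
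\end{thm}

We apply this with $V=\C^{\A}$ and with $\mathcal L$ the closure of the set of forms with coefficients $\big(\binom q\beta h^\beta\big)_{\beta\in\A}$, $h\in\C^N$. It lies in no hyperplane because distinct monomials are linearly independent.

\begin{proof}[Proof of Lemma~\ref{lem:order}]
An independent pair is extended to an independent triple by all but at most $C=O(1)$ frequencies. Begin the ordering with $C+1$ blocks of four frequencies. Choose them one at a time so that together they satisfy no nontrivial relation with coefficients at most $100q^2$ in absolute value. Continue greedily until at most $C$ frequencies are unused.

An unused frequency can be inserted in the middle of a block, unless a relation with coefficients at most $10q$ involves both it and that block. This happens for at most one block, since two such relations would combine to a forbidden relation between two blocks. So the unused frequencies can be inserted into different blocks. Finally, choose any $t_0$ that makes $(t_0,t_1,t_2)$ independent.
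\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
At every step $k$, give each frequency an independent uniform label in $\{0,1,2,3\}$. Put $u$ in $U_i$ if all of the following hold:
\begin{itemize}
\item $u\notin\Lambda_k$, $u$ is not adjacent to itself, and $u$ has label $i$;
\item the neighbors of $u$ have label $0$ or $i$, and all other frequencies sharing a neighbor with $u$ have label $0$;
\item if $k\geq2$, then at step $k-1$ both $u$ and its neighbors at that step have label $0$.
\end{itemize}
Then (U1) and (U2) hold.

Let $W=U_i$. Outside $O(1)$ frequencies, the probability that $u\in W$ does not depend on $u$. For each $\sigma$ and all but $O(1)$ frequencies $u$, the probability that both $u$ and $\sigma-u$ lie in $W$ is bounded below by a positive constant. Indeed, it suffices that these two have label $i$ and that the $O(1)$ other relevant labels are $0$.

The set $W$ depends on at most $2N$ labels, and each label affects $O(1)$ memberships. We apply the bounded differences inequality to the number of representations of each $\sigma$, and to the real and imaginary parts of each Fourier coefficient of $\mathbf 1_W$. A deviation of $N^{2/3}$ has probability $e^{-\Omega(N^{1/3})}$, and there are $O(N^2)$ quantities in total. So for some choice of labels, for all $k$ and $i$, every $\sigma$ has at least $\delta N$ representations, and all nontrivial Fourier coefficients of $\mathbf 1_W$ are $o(N)$.

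The matrix $\big(\mathbf 1_W[\sigma-a-b]\big)_{a,b}$ is then a constant nonnegative matrix plus a matrix of operator norm $o(N)$. For $f\in\R^W$, this gives
\[
\sum_{\substack{w,w',w''\in W\\ w+w'+w''=\sigma}}\big(f[w]+f[w']+f[w'']\big)^2\geq3\delta N\|f\|_2^2+6\sum_{w,w'\in W}f[w]f[w']\mathbf 1_W[\sigma-w-w']\geq(3\delta-o(1))N\|f\|_2^2 .
\]
So no nonzero $f$ is orthogonal to all the vectors in (U3), and they span $\R^W$.
\end{proof}

\end{document}
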